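# On the Limits of Sparse Discretization for Graphical Games: Windmills and Degeneracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Ortiz (2014) showed that in a graphical game with $m$ actions, maximum degree $k$ and payoffs in $[0,1]$, every Nash equilibrium is close to an $\epsilon$-Nash equilibrium on a uniform grid of size $O(mk/\epsilon)$. This paper studies when the structure of the graph can remove the dependence on $k$.

If the grid point must be close to an exact equilibrium, the dependence survives at treewidth two. We construct two-action games of treewidth two with a unique equilibrium for which, at constant accuracy, uniform grids need size $\Omega(\log k/\log\log k)$ and arbitrary grids need $\Omega((\log k)^{1/4})$ points per player.

If any one approximate equilibrium will do, the degree can be replaced by the degeneracy $d$. For $\epsilon$ below an absolute constant, the optimal worst-case size of a uniform grid is $\Theta(md/\epsilon)$ for well-supported equilibria and $\Theta((m/\epsilon)\min\{d,\sqrt{d/\epsilon}\})$ for ordinary ones. With two actions, the best non-uniform grids have $\Theta(\sqrt d/\epsilon)$ points.

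We also obtain two characterizations: (1) a graph class admits bounded grids for one well-supported approximate equilibrium if and only if its degeneracy is bounded; and (2) a class that excludes a fixed minor admits bounded grids for approximating every equilibrium if and only if it omits, as a subgraph, one of the "windmills" behind our example.

## 1. Introduction

Many algorithms for graphical games start by restricting each player to a finite grid of mixed strategies. Kearns, Littman, and Singh (2001) used a grid whose size is exponential in the maximum degree $k$. Ortiz (2014), building on his note of 2002, reduced the size to $O(mk/\epsilon)$; Daskalakis and Papadimitriou (2008) found a similar bound independently. Ortiz's theorem is a *representation* result: each exact equilibrium has an $\epsilon$-Nash equilibrium next to it on the grid.

Among his open problems, Ortiz asks whether the grid has to be uniform, whether it helps to seek only one approximate equilibrium, and what happens if that equilibrium must be "stable," meaning close to an exact one. We address these questions on sparse graphs of unbounded degree, such as planar graphs and graphs of bounded treewidth. There the two goals have very different answers.

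**Stable equilibria need grids that grow with the degree, even at treewidth two.** Our example lives on a *windmill*: many copies of $K_{2,t}$ that share one hub. The hub's payoffs are preserved only if the rounding errors in some copy lean heavily in one direction. A player inside that copy then notices the imbalance. Non-uniform grids do not escape this (Theorem 1). Among graphs that exclude a fixed minor, windmills are the only obstruction (Theorem 2).

**For one equilibrium, degeneracy replaces degree.** Every game on a graph of degeneracy $d$ has a well-supported $\epsilon$-Nash equilibrium on the uniform grid of size $\lceil 4(m-1)d/\epsilon\rceil$ (Theorem 3). In view of the windmill, no proof can obtain this grid point by rounding an exact equilibrium of the game. Ours uses a Sperner-type lemma. Theorem 4 gives matching lower bounds. For $\epsilon\le 1/300$, the worst-case sizes over graphs of degeneracy at most $d$, and equally over graphs of treewidth at most $d$, are as follows.

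| Solution sought | Grid | Optimal size |
|---|---|---|
| one well-supported $\epsilon$-Nash equilibrium | uniform | $\Theta(md/\epsilon)$ |
| one $\epsilon$-Nash equilibrium | uniform | $\Theta\big((m/\epsilon)\min\{d,\sqrt{d/\epsilon}\}\big)$ |
| either one, with two actions | arbitrary | $\Theta(\sqrt d/\epsilon)$ |

For well-supported equilibria with $\epsilon<1/2$, *every* graph of degeneracy $d$ needs $\Omega(\sqrt{\log d})$ grid points for some player (Theorem 5). So no other assumption on the graph can stand in for bounded degeneracy.

Section 2 discusses earlier work, and Sections 3 and 4 give definitions. Sections 5–7 state the results, and Section 8 lists open problems. The proofs are in the appendices.

## 2. Motivation

### 2.1 Known Bounds on Grid Size

Sampling from an exact equilibrium gives grids whose size is logarithmic in the number of players $n$. Babichenko (2013) proved such a bound for graphical games of bounded degree. Babichenko, Barman, and Peretz (2017) showed that size $O(\log(mn/\epsilon)/\epsilon^2)$ suffices in every game. Combined with the Lovász Local Lemma, sampling gives $O(\log(mk)/\epsilon^2)$; see the remark in Appendix B.

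These bounds are unbounded on planar graphs, and even on stars. The algorithms of Ortiz and Irfan (2016) for tree-structured games also use grids that grow with the degree.

### 2.2 Why Should Sparsity Help?

The closest earlier work is by Arieli and Babichenko (2017). Their Proposition 1 gives a game with a unique equilibrium that is far from every approximate equilibrium on uniform grids of size below about $\sqrt{\log n}$. It uses exponentially many "observing players" who all watch the same small group, so its degeneracy is unbounded. We borrow the device of observers from them. They also ask whether, for fixed $m$ and $\epsilon$, a grid of constant size always contains an $\epsilon$-Nash equilibrium. Theorem 4 implies that it does not, although our concern is the dependence on the graph.

Arieli and Babichenko relate rounding to discrepancy theory, which suggests that sparsity should help. Take affine functions with coefficients in $[-1,1]$ in which each variable occurs a bounded number of times. By the theorem of Beck and Fiala (1981), any point can be rounded to multiples of $1/s$ while changing each function by $O(1/s)$. Grobler, Jiang, Ossona de Mendez, Siebertz, and Vigny (2021) tie the discrepancy of graph neighborhoods to degeneracy.

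Expected payoffs, however, are multilinear. The windmill shows that the Beck–Fiala conclusion fails for multilinear functions with values in $[0,1]$, even when each variable occurs in just two of them. The counting behind that theorem remains useful, and it reappears in the proof of Theorem 3.

## 3. Preliminaries

### 3.1 Graphs

Graphs are finite and simple. We write $V$ for the vertex set, $\mathcal N_i$ for the neighbors of $i$, and $k$ for the maximum degree.

The *degeneracy* of a graph is the largest minimum degree of any of its subgraphs. It is at most $k$, at most the treewidth, and at most $5$ for planar graphs. A graph of degeneracy $d$ has an orientation with all out-degrees at most $d$.

### 3.2 Graphical Games and Solution Concepts

**Definition 1.** In a *game on $G$*, each vertex $i$ is a player with an action set $A_i$, where $2\le|A_i|\le m$. Its payoff lies in $[0,1]$ and depends only on its own action and those of its neighbors.

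A game on a subgraph of $G$ becomes a game on $G$ if we give the additional players constant payoffs.

A joint mixed strategy $q=(q_i)_{i\in V}$ is identified with the product distribution of the joint action $x$, and $q_S$ is its marginal on $S\subseteq V$. We write $M_i(a,q)$ for the expected payoff of action $a$ against the others' strategies. If $A_i=\{0,1\}$, we identify $q_i$ with the probability of action $1$. Finally, $\|p-q\|_\infty=\max_{i,a}|p_i(a)-q_i(a)|$.

**Definition 2.** The *loss* of action $a$ of player $i$ at $q$ is $\max_b M_i(b,q)-M_i(a,q)$. The *regret* of $i$ is the expected loss under $q_i$. We call $q$ an *$\epsilon$-Nash equilibrium* ($\epsilon$-NE) if every regret is at most $\epsilon$. It is a *well-supported* one ($\epsilon$-WSNE) if every action played with positive probability has loss at most $\epsilon$.

Every $\epsilon$-WSNE is an $\epsilon$-NE. A Nash equilibrium is a $0$-NE.

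Let $E$ be an event determined by the actions of a player's neighbors. A two-action player *bets on $E$* if it receives $1$ when its action equals the indicator of $E$, and $0$ otherwise. If $q(E)\le 1/4$, action $1$ has loss at least $1/2$. It is then played with probability at most $2\epsilon$ in an $\epsilon$-NE, and never in an $\epsilon$-WSNE with $\epsilon<1/2$. The same holds for action $0$ if $q(E)\ge 3/4$.

### 3.3 Distances

Let $\mathrm{TV}$ denote total variation distance, and let $\mathrm H^2(p_j,q_j)=\sum_a\big(\sqrt{p_j(a)}-\sqrt{q_j(a)}\big)^2$. We use the standard inequalities

$$|M_i(a,p)-M_i(a,q)|\le \mathrm{TV}(p_{\mathcal N_i},q_{\mathcal N_i})\le\sum_{j\in\mathcal N_i}\mathrm{TV}(p_j,q_j),\tag{1}$$

$$\mathrm{TV}(p_S,q_S)^2\le\sum_{j\in S}\mathrm H^2(p_j,q_j).\tag{2}$$

## 4. Discretization Schemes

**Definition 3.** A *grid* assigns to each player $i$ a nonempty finite set $Q_i$ of mixed strategies. A joint strategy $q$ is *on the grid* if $q_i\in Q_i$ for all $i$. An *$s$-point grid* has $|Q_i|\le s$ for all $i$. In the *uniform grid of size $s$*, the set $Q_i$ consists of the strategies whose probabilities are multiples of $1/s$; its points are called *$s$-uniform*.

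A grid may depend on the graph, the player and the accuracy. It is chosen before the payoffs, since otherwise one point per player would suffice.

Let $Q_i\subset[0,1]$ have at most $s$ points. The midpoint $p_i$ of a longest gap in $Q_i\cup\{0,1\}$ satisfies

$$0<p_i<1\quad\text{and}\quad|q_i-p_i|\ge\frac1{2s+2}\ \text{ for all }q_i\in Q_i.\tag{3}$$

## 5. Discretization Near an Exact Equilibrium

**Definition 4.** The *windmill* $W(N,t)$ has one *hub* and $N$ disjoint *blades*. Each blade consists of a *tip* and $t$ *middle* vertices. Each middle vertex is adjacent to the hub and to the tip of its blade. The graph $W^+(N,t)$ has, in addition, one leaf attached to each middle vertex.

Both graphs are planar and bipartite. Deleting the hub leaves a forest, so their treewidth is at most two. For the parameters below, the maximum degree is $k=Nt$.

**Theorem 1 (Windmill Lower Bound).** *Let $s\ge1$, and consider either of the following settings.*

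*(a) $t=2s$ and $N=2(8s)^t$, and each player has a uniform grid of size at most $s$.*

*(b) $t=144(2s+2)^4$ and $N=2^t$, with an arbitrary $s$-point grid.*

*There is a two-action game on $W^+(N,t)$ with a unique Nash equilibrium $p$ such that, for every $\epsilon<1/2$, every $\epsilon$-NE $q$ on the grid satisfies*

$$\|p-q\|_\infty\ge1-2\epsilon.$$

*The same holds on $W(N,t)$, except that $p$ need not be the only equilibrium.*

Thus, on the grid, some player puts nearly all its weight on an action that it never uses in the equilibrium. To get a $1/4$-NE within distance $1/3$ of the equilibrium, uniform grids need size $\Omega(\log k/\log\log k)$, and arbitrary grids need $\Omega((\log k)^{1/4})$ points.

For two actions and this accuracy, uniform size $O(\log k)$ suffices on every graph (Appendix B). So for uniform grids, treewidth two is already within a factor $O(\log\log k)$ of the worst case.

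The next theorem is a converse.

**Theorem 2 (Representation without Windmills).** *Let $G$ have no $K_h$ minor, where $h\ge4$, and no subgraph $W(t,t)$. Let $0<\epsilon\le1$, and let $s$ be an integer with*

$$s\ge\max\left\{\frac{20\,m h^2t^2}{\epsilon},\ \frac{8\ln(6mt)}{\epsilon^2}\right\}.$$

*For every Nash equilibrium $p$ of every game on $G$ with at most $m$ actions per player, there is an $s$-uniform $\epsilon$-WSNE $q$ with $\|p-q\|_\infty\le m/s\le\epsilon$.*

Here $q$ is a nearby grid point. Unlike in Ortiz's theorem, it need not be the closest one.

## 6. Discretization for One Equilibrium

### 6.1 Replacing Degree by Degeneracy

**Theorem 3 (Degeneracy Suffices).** *Consider a game with at most $m$ actions per player on a graph of degeneracy at most $d$, where $d\ge1$. Let $0<\epsilon\le1$, and let $s$ be an integer.*

*(a) If $s\ge4(m-1)d/\epsilon$, there is an $s$-uniform $\epsilon$-WSNE.*

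*(b) If $s\ge8m\sqrt d/\epsilon^{3/2}$, there is an $s$-uniform $\epsilon$-NE.*

*(c) If $m=2$ and $s\ge5\sqrt d/\epsilon$, there is an $\epsilon$-WSNE on the grid $Q_i=\{\sin^2(\pi c/(2s)):c=0,\dots,s\}$.*

The games of Theorem 1 therefore have $\epsilon$-WSNEs on every uniform grid of size at least $8/\epsilon$. On the grids that Theorem 1 defeats, all of these are far from the exact equilibrium.

### 6.2 Lower Bounds

Each of the three bounds is the best possible in the following sense.

**Theorem 4 (Matching Lower Bounds).** *There is an absolute constant $c_0>0$ with the following property. For all $d\ge1$, $m\ge2$ and $0<\epsilon\le1/300$, there is an $N$ such that, on the complete bipartite graph $K_{d,N}$:*

*(a) if $s\le c_0md/\epsilon$, some game with at most $m$ actions per player has no $s$-uniform $\epsilon$-WSNE;*

*(b) if $s\le c_0(m/\epsilon)\min\{d,\sqrt{d/\epsilon}\}$, some such game has no $s$-uniform $\epsilon$-NE;*

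*(c) if $m=2$ and $s\le c_0\sqrt d/\epsilon$, then for every $s$-point grid, some two-action game has no $\epsilon$-NE on that grid.*

The graph $K_{d,N}$ has degeneracy and treewidth at most $d$. The value of $N$ is very large, so the theorem is consistent with the bounds that are logarithmic in the degree.

Theorem 4 concerns particular graphs. The next bound is weaker, but it applies to all graphs.

**Theorem 5 (Every Graph of Large Degeneracy).** *Let $s\ge1$ and $t=36(s+1)^2$, and let $G$ have degeneracy at least $2^{t+8}t$. For every $s$-point grid, there is a two-action game on $G$ that has no $\epsilon$-WSNE on the grid for any $\epsilon<1/2$.*

## 7. Implications for Graph Classes

**Corollary 1 (One Equilibrium).** *For any class $\mathcal C$ of graphs, the following are equivalent.*

1. *$\mathcal C$ has bounded degeneracy.*
2. *There is a constant $C$ such that, for all $m$, all $0<\epsilon\le1$ and all integers $s\ge Cm/\epsilon$, every game with at most $m$ actions per player on a graph in $\mathcal C$ has an $s$-uniform $\epsilon$-WSNE.*
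3. *For some $s$ and some $\epsilon<1/2$, every $G\in\mathcal C$ has an $s$-point grid that contains an $\epsilon$-WSNE of every two-action game on $G$.*

*Proof.* Theorem 3(a) gives $1\Rightarrow2$. The implication $2\Rightarrow3$ is immediate, and Theorem 5 gives $3\Rightarrow1$. ∎

**Corollary 2 (Every Equilibrium).** *For any class $\mathcal C$ of graphs that excludes a fixed minor, the following are equivalent.*

1. *Some windmill is not a subgraph of any graph in $\mathcal C$.*
2. *For all $m$ and $\epsilon>0$ there is an $s$ such that, in every game with at most $m$ actions per player on a graph in $\mathcal C$, every Nash equilibrium is within distance $\epsilon$ of an $s$-uniform $\epsilon$-WSNE.*
3. *For some $s$, every $G\in\mathcal C$ has an $s$-point grid such that every Nash equilibrium of every two-action game on $G$ is within distance $1/3$ of a $1/4$-NE on the grid.*

*Proof.* Every windmill is a subgraph of some $W(t,t)$, so Theorem 2 gives $1\Rightarrow2$. The implication $2\Rightarrow3$ is immediate. Theorem 1(b) with $\epsilon=1/4$ gives $3\Rightarrow1$. ∎

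Planar graphs and graphs of treewidth two satisfy the conditions of Corollary 1 and fail those of Corollary 2. On these graphs, the constraint satisfaction problem that Ortiz builds from the grid stays satisfiable with domains whose size is independent of the degree. Its solutions, however, need not locate any exact equilibrium.

## 8. Concluding Remarks and Open Problems

With degree replaced by degeneracy, Ortiz's formula gives exactly the right order for the existence of a well-supported approximate equilibrium on a uniform grid. His stronger guarantee, closeness to exact equilibria, admits no bound in terms of $m$, $\epsilon$ and treewidth alone. Three questions remain.

- Which graph classes admit bounded grids for one *ordinary* $\epsilon$-NE? Bounded degeneracy is sufficient, but the proof of Theorem 5 needs the equilibrium to be well-supported.
- Does Corollary 2 hold for all classes of bounded degeneracy, without an excluded minor?
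- What are the exact growth rates in Theorem 1 over graphs of treewidth two? The uniform bound leaves a gap of $\log\log k$, and we do not claim that the exponent $1/4$ is optimal.

## Appendix A. Proof of Theorem 1

We will choose a probability $p_j\in(0,1)$ for each middle player $j$. We will also choose events $E_0,E_1,\dots,E_N$ determined by the middle players, where $E_b$ for $b\ge1$ involves only blade $b$. They will satisfy:

- **(P)** $p(E_b)\ge3/4$ for all $b\in\{0,\dots,N\}$.
- **(Q)** For every $q$ on the grid, $q(E_b)\le1/4$ for some $b\in\{0,\dots,N\}$.

**The game.** The hub bets on $E_0$, and the tip of blade $b$ bets on $E_b$. The leaf attached to $j$ receives $x_j$ for action $1$ and $p_j$ for action $0$. Player $j$ receives $1$ if its action differs from its leaf's, and $0$ otherwise.

Consider a Nash equilibrium. If $j$ played $1$ with probability above $p_j$, its leaf would play $1$, and then $j$ would play $0$. A probability below $p_j$ is impossible in the same way. Hence $j$ plays $p_j$, and its leaf plays $1/2$ to keep it indifferent. By (P), the hub and the tips play $1$. This profile is an equilibrium, and so it is the only one.

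By (Q), in any $\epsilon$-NE on the grid, the hub or some tip plays $1$ with probability at most $2\epsilon$. This gives the stated distance. On $W(N,t)$, give the middle players constant payoffs; the same profile is then an equilibrium.

It remains to establish (P) and (Q).

**Setting (a).** Let $p_j=1/(8s)$. For $b\ge1$, let $E_b$ be the event that no middle player of blade $b$ plays $1$. Let $E_0$ be the event that, in some blade, all middle players play $1$. Then

$$p(E_b)\ge1-\frac t{8s}=\frac34\quad(b\ge1),\qquad p(E_0)=1-\big(1-(8s)^{-t}\big)^N\ge1-e^{-2}>\frac34.$$

Let $q$ be on the grid. If every blade has a middle player with $q_j=0$, then $q(E_0)=0$. Otherwise some blade $b$ has $q_j\ge1/s$ for all its middle players, and $q(E_b)\le(1-1/s)^{2s}\le e^{-2}<1/4$.

**Setting (b).** Choose $p_j$ as in (3), and put $\gamma=1/(2s+2)$, so that $\sqrt t=12/\gamma^2$. With $j$ ranging over the middle players of blade $b$, define

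$$Z_b=\sum_j(x_j-p_j),\qquad R_b=\prod_j(1+x_j-p_j)>0.$$

Let $E_b=\{Z_b\le\sqrt t\}$ for $b\ge1$, and let $E_0=\{\frac1N\sum_{b=1}^NR_b\ge\frac12\}$.

Under every product distribution, $\operatorname{Var}Z_b\le t/4$. Chebyshev's inequality therefore gives $p(E_b)\ge3/4$ for $b\ge1$. Under $p$, the $R_b$ are independent, with mean $1$ and second moment $\prod_j(1+p_j(1-p_j))\le(5/4)^t$. Hence

$$p(E_0)\ge1-4(5/4)^t/2^t\ge3/4.$$

Now let $q$ be on the grid, and put $y_j=q_j-p_j$, so that $\gamma\le|y_j|<1$. If some blade $b$ has $\sum_jy_j\ge2\sqrt t$, then $q(E_b)\le1/4$ by Chebyshev's inequality.

Otherwise, we use $\ln(1+y)\le y-y^2/4$ for $|y|<1$. For every blade,

$$\mathbb E_qR_b=\prod_j(1+y_j)\le\exp\left(2\sqrt t-\frac{t\gamma^2}4\right)=e^{-\sqrt t}\le\frac18.$$

Markov's inequality gives $q(E_0)\le1/4$. ∎

## Appendix B. Proof of Theorem 2

We round $p$ at random, independently for different players. Player $j$ has $s$ slots, indexed by $\mathbb Z_s$. For each action $a$, fill $\lfloor sp_j(a)\rfloor$ slots with $a$. Fewer than $m$ slots remain. Fill them independently, choosing $a$ with probability proportional to $sp_j(a)-\lfloor sp_j(a)\rfloor$.

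Let $q_j$ be the empirical distribution of the slots. It is $s$-uniform, its mean is $p_j$, and its support lies in that of $p_j$. Also, $\mathrm{TV}(p_j,q_j)\le m/s$ always.

The following lemma is a variant of the concentration inequality of Babichenko, Barman, and Peretz (2017). The proof is the averaging argument of Hoeffding (1963).

**Lemma 1 (Concentration).** *Let $f$ map joint actions to $[0,1]$, and write $f(q)=\mathbb E_{x\sim q}f(x)$. Then $\Pr[|f(q)-f(p)|>\eta]\le2e^{-2s\eta^2}$ for all $\eta>0$.*

*Proof.* For $c\in\mathbb Z_s^V$, let $X(c)$ be the joint action that takes slot $c_j$ from each player $j$. Put

$$U_c=\frac1s\sum_{u\in\mathbb Z_s}f(X(c+u\mathbf 1)).$$

The $s$ terms use disjoint sets of slots, so they are independent. Hoeffding's lemma gives $\mathbb Ee^{\lambda(U_c-\mathbb EU_c)}\le e^{\lambda^2/(8s)}$ for all real $\lambda$.

The average of $U_c$ over all $c$ is $f(q)$, and $\mathbb Ef(q)=f(p)$ by multilinearity. By Jensen's inequality, $\mathbb Ee^{\lambda(f(q)-f(p))}\le e^{\lambda^2/(8s)}$. Apply Markov's inequality with $\lambda=\pm4s\eta$. ∎

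We use one published result on graphs without a $K_h$ minor: Corollary 1.3 of van den Heuvel, Ossona de Mendez, Quiroz, Rabinovich, and Siebertz (2017), with $r=2$. It provides a linear order of $V$ with the following property. For each $i$, at most $D=5\binom{h-1}2$ earlier vertices are adjacent to $i$ or share with $i$ a neighbor that is later than $i$.

Let $L_i$ be the set of later neighbors of $i$. Call distinct vertices $i,i'$ *tied* if $|L_i\cap L_{i'}|\ge t^2+t$.

**Claim 1.** *Each vertex is tied to at most $t-1$ others.*

*Proof.* Suppose $i$ is tied to $t$ vertices. Take $i$ as a hub and these vertices as tips. For each tip in turn, choose $t$ of its common neighbors with $i$, avoiding the $t$ tips and the at most $t(t-1)$ vertices chosen before. This produces a subgraph $W(t,t)$. ∎

Obtain $L_i'$ from $L_i$ by deleting $L_{i'}$ for every earlier $i'$ that is not tied to $i$. At most $D$ of these sets meet $L_i$, each in at most $t^2+t-1$ vertices. Moreover, $i$ has at most $D$ earlier neighbors. Hence

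$$|\mathcal N_i\setminus L_i'|\le D(t^2+t)\le5h^2t^2.$$

By construction, $L_i'$ and $L_{i'}'$ are disjoint whenever $i\ne i'$ are not tied.

Let $\mathcal B_i$ be the event that replacing $p$ by $q$ on $L_i'$ alone changes $M_i(a,\cdot)$ by more than $\epsilon/4$ for some $a$. By Lemma 1,

$$\Pr[\mathcal B_i]\le2me^{-s\epsilon^2/8}\le\frac1{3t}.$$

The event $\mathcal B_i$ is mutually independent of the events $\mathcal B_{i'}$ with $i'\ne i$ not tied to $i$. The Lovász Local Lemma (Alon & Spencer, 2016) says that events of probability at most $\rho$, each mutually independent of all but $t-1$ others, can all be avoided if $e\rho t\le1$. So there is an outcome in which no $\mathcal B_i$ occurs.

By (1), replacing the strategies of the remaining neighbors of $i$ changes $M_i(a,\cdot)$ by at most $5h^2t^2m/s\le\epsilon/4$. Thus $|M_i(a,q)-M_i(a,p)|\le\epsilon/2$ for all $i$ and $a$. Every action in the support of $q_i$ has loss $0$ at $p$, and hence loss at most $\epsilon$ at $q$. ∎

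*Remark.* On any graph of maximum degree $k\ge1$ we may take $L_i'=\mathcal N_i$. Each event then depends on fewer than $k^2$ others. So $s\ge8\ln(6mk^2)/\epsilon^2$ gives an $s$-uniform $\epsilon$-WSNE within distance $m/s$ of $p$.

## Appendix C. Proof of Theorem 3

Let $\mathcal K_i$ be a polytopal subdivision of the simplex of mixed strategies of player $i$. Let $\mathcal K$ be the product complex, whose cells are $\sigma=\prod_i\sigma_i$.

A labeling is *admissible* if it gives each vertex $q$ of $\mathcal K$ one label $(i,a)$ with $q_i(a)>0$. Player $i$ is *complete* on a cell if all the labels $(i,a)$, $a\in A_i$, occur at vertices of that cell.

For triangulations of a product of simplices, the existence of a complete player is classical (van der Laan & Talman, 1982; Freund, 1986). Musin (2014) treats a related question for cubical cells. We need a version that controls the dimension of the cell. Its proof uses the standard method of acyclic carriers and the Hopf trace formula (Munkres, 1984).

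**Lemma 2 (Complete Cells).** *For every admissible labeling, there is a cell $\sigma$ whose set $J$ of complete players is nonempty and satisfies*

$$\dim\sigma=\sum_{i\in J}(|A_i|-1).$$

*Proof.* Suppose not. All chains have coefficients in $\mathbb Z_2$.

Let $\Sigma$ be the simplicial complex whose simplices are the sets of labels that omit at least one label of every player. For a cell $\sigma$, let $\Sigma_\sigma$ be the subcomplex induced by the labels that occur on $\sigma$. It is nonempty, and $\Sigma_\tau\subseteq\Sigma_\sigma$ for every face $\tau$ of $\sigma$.

If some player has some but not all of its labels on $\sigma$, then $\Sigma_\sigma$ is a cone. Otherwise the set $J$ of complete players is nonempty, and $\Sigma_\sigma$ is the join, over $i\in J$, of the boundaries of the simplices with vertex sets $\{i\}\times A_i$. This is a sphere of dimension $\sum_{i\in J}(|A_i|-1)-1$, which by assumption differs from $\dim\sigma-1$. In both cases,

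$$\widetilde H_{\dim\sigma-1}(\Sigma_\sigma)=0.$$

We can therefore build a chain map $\phi$ from $\mathcal K$ to $\Sigma$, with $\phi(\sigma)$ supported on $\Sigma_\sigma$, by induction on dimension. Send each vertex to its label. For a cell $\sigma$ of positive dimension, $\phi(\partial\sigma)$ is a reduced cycle in $\Sigma_\sigma$. Let $\phi(\sigma)$ be a chain in $\Sigma_\sigma$ with that boundary.

For a simplex $T$ of $\Sigma$, let $F_T$ be the union of the facets $\{q:q_i(a)=0\}$ of the product of simplices, over $(i,a)\in T$. It is a subcomplex of $\mathcal K$, and it grows with $T$. These facets have a common point, because $T$ omits a label of every player. So $F_T$ is star-shaped, and hence contractible. The same induction gives a chain map $\psi$ from $\Sigma$ to $\mathcal K$ that sends vertices to vertices and has $\psi(T)$ supported on $F_T$.

The underlying space of $\mathcal K$ is convex, and $\psi\phi$ induces the identity on $H_0$. By the Hopf trace formula, the traces of $\psi\phi$ on the chain groups sum to $1$ modulo $2$. Hence some cell $\sigma$ occurs in $\psi\phi(\sigma)$.

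This cell lies in a facet $\{q:q_i(a)=0\}$ for some label $(i,a)$ that occurs on $\sigma$. The vertex of $\sigma$ with that label contradicts admissibility. ∎

**Claim 2.** *Suppose that, in an admissible labeling, the action in the label of each vertex $q$ has loss greater than $\delta$ at $q$. Then there are a cell $\sigma$, a player $i$, and vertices $q,q'$ of $\sigma$ such that*

$$\sum_{j\in\mathcal N_i}\dim\sigma_j\le2d(m-1)\qquad\text{and}\qquad\mathrm{TV}(q_{\mathcal N_i},q'_{\mathcal N_i})>\delta/2.$$

*Proof.* Take $\sigma$ and $J$ from Lemma 2, and orient the graph with out-degrees at most $d$. Consider the sum

$$\sum_{i\in J}\sum_{j\in\mathcal N_i}\dim\sigma_j.$$

The terms whose edge is oriented $i\to j$ contribute at most $d(m-1)|J|$. The terms whose edge is oriented $j\to i$ contribute at most

$$d\sum_{j\in V}\dim\sigma_j=d\dim\sigma\le d(m-1)|J|.$$

So some $i\in J$ satisfies the first inequality.

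Let $q$ be any vertex of $\sigma$, and let $a$ be a best response of $i$ at $q$. Since $i$ is complete, some vertex $q'$ of $\sigma$ has label $(i,a)$. The loss of $a$ is $0$ at $q$ and exceeds $\delta$ at $q'$. By (1), the two losses differ by at most $2\,\mathrm{TV}(q_{\mathcal N_i},q'_{\mathcal N_i})$. ∎

In each part, we suppose that the desired equilibrium does not exist and derive a contradiction.

**Part (a).** Cut each simplex by the hyperplanes $q_j(a)=c/s$, for $c\in\mathbb Z$. A vertex of this subdivision has at most one coordinate that is not a multiple of $1/s$. Since the coordinates sum to $1$, it has none, so it is $s$-uniform.

On a cell of dimension $r\ge1$, exactly $r+1\le2r$ coordinates vary, each within an interval of length $1/s$. Two vertices of the cell are therefore at total variation distance at most $r/s$.

No vertex of $\mathcal K$ is an $\epsilon$-WSNE, so we can label each one with an action of positive probability and loss greater than $\epsilon$. Claim 2 and (1) give

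$$\frac\epsilon2<\frac{2d(m-1)}s\le\frac\epsilon2,$$

a contradiction.

**Part (b).** Let $\ell=\lfloor\epsilon s/(2m)\rfloor$. Since $\epsilon s\ge8m$, we have $\ell\ge\epsilon s/(4m)$. Restrict the subdivision of part (a) to the smaller simplices $\{q_j:q_j(a)\ge\ell/s\text{ for all }a\}$. These are affine copies of the original simplices. So Lemma 2 and Claim 2 apply, with admissibility now meaning $q_i(a)>\ell/s$.

At each vertex, some player has regret greater than $\epsilon$. Its actions of probability exactly $\ell/s$ contribute at most $m\ell/s\le\epsilon/2$ to that regret. Hence some action of probability greater than $\ell/s$ has loss greater than $\epsilon/2$. Use it as the label, and apply Claim 2 with $\delta=\epsilon/2$.

If $u,v\ge\ell/s$ and $|u-v|\le1/s$, then $(\sqrt u-\sqrt v)^2\le1/(4\ell s)$. Thus $\mathrm H^2(q_j,q_j')\le\dim\sigma_j/(2\ell s)$. By (2),

$$\frac{\epsilon^2}{16}<\frac{dm}{\ell s}\le\frac{4dm^2}{\epsilon s^2}\le\frac{\epsilon^2}{16},$$

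a contradiction.

**Part (c).** Subdivide $[0,1]$ at the given points, which come from the classical arcsine transformation of statistics. For consecutive points, the unit vectors $(\sqrt{q_j},\sqrt{1-q_j})$ make an angle of $\pi/(2s)$. Hence $\mathrm H^2\le\pi^2/(4s^2)$ between them.

Label as in part (a). In Claim 2, at most $2d$ neighbors of $i$ vary on $\sigma$. By (2),

$$\frac\epsilon2<\frac{\pi\sqrt{2d}}{2s}\le\frac\epsilon2,$$

a contradiction. ∎

## Appendix D. Proof of Theorem 4

The $d$ players on one side of $K_{d,N}$ form the *core* and have $m$ actions each. The other $N$ players are two-action *observers*. In this appendix, $q$ denotes the joint strategy of the core. The observers need not play on any grid.

The first lemma lets the core read an estimate of its own mixed strategy from the observers' actions. The decoding follows the minimum-distance principle of Yatracos (1985).

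**Lemma 3 (Reporting a Mixed Strategy).** *There is an $N=N(d,m,\epsilon)$ with the following property. For every grid $Q=\prod_iQ_i$ for the core, there are payoffs for the observers, and a function $\hat q\in Q$ of their joint action, such that*

$$\Pr[\mathrm{TV}(\hat q,q)>9\epsilon]\le\epsilon$$

*whenever $q\in Q$ and every observer has regret at most $\epsilon$.*

*Proof.* A *test* is a pair $(E,\theta)$, where $E$ is a set of joint actions of the core and $\theta\in[0,1]$ is a multiple of $\epsilon$. Assign the same odd number $R$ of observers to each test. Each receives the indicator of $E$ for action $1$, and $\theta$ for action $0$.

Call $q'\in Q$ *consistent* with the observers' actions if, for every test with $|q'(E)-\theta|\ge4\epsilon$, the majority of its observers play $\mathbf 1[q'(E)>\theta]$. Let $\hat q$ be the first consistent point in a fixed order, or a fixed point of $Q$ if none is consistent.

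If $|q(E)-\theta|\ge4\epsilon$, each observer of that test plays $\mathbf 1[q(E)>\theta]$ with probability at least $3/4$, independently. Take $R$ large enough in terms of $d$, $m$ and $\epsilon$. By Hoeffding's inequality and a union bound, $q$ is then consistent with probability at least $1-\epsilon$.

Finally, any two consistent points $q',q''$ are within distance $9\epsilon$. Otherwise $q''(E)-q'(E)>9\epsilon$ for some $E$. The interval $[q'(E)+4\epsilon,\,q''(E)-4\epsilon]$ then contains a multiple $\theta$ of $\epsilon$, and the two points require opposite majorities on the test $(E,\theta)$. ∎

The second lemma is a standard kind of estimate for Bernoulli trials.

**Lemma 4 (Small Differences Accumulate).** *Let $r\ge1$, $\beta\ge0$ and $\gamma>0$. Suppose $0\le u_i\le\beta$ and $u_i+\gamma\le v_i\le1$ for $i=1,\dots,r$. The products of Bernoulli distributions with means $(u_i)$ and $(v_i)$ are at total variation distance at least*

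$$\frac1{24}\min\left\{1,\ r\gamma,\ \gamma\sqrt{r/\beta}\right\},$$

*where the last term is omitted if $\beta=0$.*

*Proof.* Put $\mu=\sum_iu_i$ and $w=2(1+\sqrt{r\beta}+r\gamma)$. Let $f(y)$ be the point of $[\mu-w,\mu+w]$ nearest to $y$. For $0\le z\le\gamma$, let $S_z$ count the successes in independent trials with probabilities $u_i+z$.

A monotone coupling gives

$$\mathbb E|S_z-\mu|\le\mathbb E|S_0-\mu|+r\gamma\le\sqrt{r\beta}+r\gamma.$$

So $|S_z-\mu|\le w-2$ with probability at least $1/2$. Writing $S_z^{-i}$ for the count without trial $i$, we get

$$\frac{\mathrm d}{\mathrm dz}\,\mathbb Ef(S_z)=\sum_{i=1}^r\mathbb E\big[f(S_z^{-i}+1)-f(S_z^{-i})\big]\ge\frac r2.$$

Since $f$ is nondecreasing, its expectations under the two distributions in the statement differ by at least $r\gamma/2$. The range of $f$ has length $2w$. The distance is therefore at least $r\gamma/(4w)$, which implies the bound. ∎

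**Parts (a) and (b).** Put $\beta=0$ in part (a), and $\beta=8\epsilon$ in part (b). Call a probability *low* if it is at most $\beta/(m-1)$, and *high* otherwise.

Use Lemma 3 with the uniform grid of size $s$. Core player $i$ has actions $0,\dots,m-1$. Action $0$ pays $1/2$. An action $a\ge1$ pays $1$ if $\hat q_i(a)$ is low, and $0$ otherwise.

Suppose this game has an equilibrium of the relevant kind with $q$ on the grid. In both parts it is an $\epsilon$-NE. The expected payoff of an action $a\ge1$ is $g_{ia}=\Pr[\hat q_i(a)\text{ is low}]$.

*Step 1: action $0$ has probability at least $1/2$.* The actions $a\ge1$ that are low under $\hat q_i$ have total $\hat q_i$-probability at most $\beta$. By Lemma 3, their expected total $q_i$-probability is at most $\beta+10\epsilon\le18\epsilon$. So player $i$ earns at most $q_i(0)/2+18\epsilon$. It must earn at least $1/2-\epsilon$, and hence $q_i(0)\ge1-38\epsilon\ge1/2$.

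It follows that action $0$ has loss at most $2\epsilon$. Thus $g_{ia}\le3/4$ for all $a\ge1$.

*Step 2: many coordinates are misread.* Say that a pair $(i,a)$ with $a\ge1$ is *misread* if exactly one of $q_i(a)$ and $\hat q_i(a)$ is low. If $q_i(a)$ is low, this has probability $1-g_{ia}\ge1/4$. If $q_i(a)$ is high, it has probability $g_{ia}$, and we argue separately for the two parts.

- In part (a), a high action is in the support, so $g_{ia}\ge1/2-\epsilon\ge1/4$.
- In part (b), the actions with $g_{ia}<1/4$ have loss greater than $1/4$. Their total probability is at most $4\epsilon$, so at most $(m-1)/2$ of them are high.

In both parts, the expected number of misread pairs is at least $d(m-1)/8$. The outcomes with $\mathrm{TV}(\hat q,q)>9\epsilon$ contribute at most $\epsilon d(m-1)$. Hence some value $q'$ of $\hat q$ has $\mathrm{TV}(q,q')\le9\epsilon$ and at least $d(m-1)/10$ misread pairs.

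*Step 3: the grid is fine.* Exchange the names of $q$ and $q'$ if necessary, so that at least $d(m-1)/20$ pairs have $q_i(a)$ low and $q_i'(a)$ high. Let $B_i$ be the set of such actions of player $i$. The number $r$ of players with $|B_i|\ge(m-1)/40$ is at least $d/40$.

Both $q$ and $q'$ are $s$-uniform, so these $r$ players satisfy

$$q_i(B_i)\le\beta,\qquad q_i'(B_i)\ge q_i(B_i)+\gamma,\qquad\text{where }\gamma=\frac{m-1}{40s}.$$

Passing to the indicators $\mathbf 1[x_i\in B_i]$ cannot increase total variation distance. Since $9\epsilon<1/24$, Lemma 4 yields

$$\min\{r\gamma,\ \gamma\sqrt{r/\beta}\}\le216\,\epsilon.$$

For $\beta=0$, this gives $s=\Omega(md/\epsilon)$. For $\beta=8\epsilon$, it gives $s=\Omega((m/\epsilon)\min\{d,\sqrt{d/\epsilon}\})$. The implied constants are absolute.

**Part (c).** Use Lemma 3 with the given grid. The set $Q_i$ cuts $[1/4,3/4]$ into at most $s+1$ intervals. So some $p_i\in[1/4,3/4]$ is at distance at least $1/(4s+4)$ from $Q_i$. Core player $i$ bets on the event $\hat q_i<p_i$.

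Suppose there is an $\epsilon$-NE with $q$ on the grid. If $q_i<p_i$, then $i$ plays $0$ with probability at least $1/4$. We must then have $\Pr[\hat q_i<p_i]<3/4$, or its regret would be at least $1/8$. The case $q_i>p_i$ is symmetric. So for each $i$, the numbers $q_i$ and $\hat q_i$ lie on opposite sides of $p_i$ with probability at least $1/4$.

As in Steps 2 and 3, we obtain grid points $q,q'$ with $\mathrm{TV}(q,q')\le9\epsilon$, and $r\ge d/20$ players with $q_i<p_i<q_i'$. Lemma 4 with $\beta=1$ and $\gamma=1/(2s+2)$ gives $\gamma\sqrt r\le216\,\epsilon$. Hence $s=\Omega(\sqrt d/\epsilon)$.

Taking $c_0$ smaller than the three implied constants proves the theorem. ∎

## Appendix E. Proof of Theorem 5

The two random choices below follow the pattern of Alon's (2000) lower bound for list coloring. The game is a relative of the majority matching-pennies games of Arieli and Babichenko (2017). Put $\Lambda=2^{t+4}$.

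**Claim 3.** *There are disjoint nonempty sets $B,O\subset V$ such that $|O|\ge\Lambda|B|$ and every vertex of $O$ has at least $t$ neighbors in $B$.*

*Proof.* Take a subgraph with minimum degree at least $2^{t+8}t=16\Lambda t$, and let it have $n'$ vertices. Put each of them into $B$ independently with probability $1/(8\Lambda)$. Let $O$ consist of its vertices outside $B$ that have at least $t$ neighbors in $B$.

For each vertex of the subgraph, the number of neighbors in $B$ is binomial with mean at least $2t$. By Chebyshev's inequality, it is below $t$ with probability at most $2/t\le1/16$. So the vertex lies outside $O$ with probability at most $1/8$.

By Markov's inequality, each of the events $|O|<n'/2$ and $|B|>n'/(2\Lambda)$ has probability at most $1/4$. Take an outcome in which neither occurs. Then $O$ is nonempty, and therefore so is $B$. ∎

For each $o\in O$, fix a set $T_o\subseteq B$ of exactly $t$ of its neighbors.

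**Claim 4.** *There are signs $\eta_{oj}\in\{-1,1\}$, for $o\in O$ and $j\in T_o$, such that for every $\chi\in\{-1,1\}^B$, at least $8|B|$ vertices $o$ satisfy $\eta_{oj}=\chi_j$ for all $j\in T_o$.*

*Proof.* Choose the signs uniformly and independently. For a fixed $\chi$, the number of such $o$ is binomial with mean $2^{-t}|O|\ge16|B|$. By the Chernoff bound, it is below $8|B|$ with probability at most $e^{-2|B|}$. A union bound over the $2^{|B|}$ vectors $\chi$ finishes the proof. ∎

**The game.** For $j\in B$, choose $p_j$ as in (3). Define

$$Z_o=\sum_{j\in T_o}\eta_{oj}(x_j-p_j),\qquad Y_j=\sum_{o:\,j\in T_o}\eta_{oj}x_o.$$

Each $o\in O$ bets on $Z_o\ge2\sqrt t$. Each $j\in B$ bets on $Y_j<0$. All other players have constant payoffs.

Suppose $q$ is an $\epsilon$-WSNE on the grid, with $\epsilon<1/2$. For $j\in B$, put $y_j=q_j-p_j$, so that $3/\sqrt t=1/(2s+2)\le|y_j|\le1$. Let $F=\sum_{o\in O}q_o$.

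*The players in $O$.* We have $\operatorname{Var}Z_o\le t/4$. By Chebyshev's inequality, $q_o=0$ if $\mathbb EZ_o\le\sqrt t$, and $q_o=1$ if $\mathbb EZ_o\ge3\sqrt t$. The second case applies to every $o$ whose signs agree with those of $y$ on $T_o$. Hence

$$F\ge8|B|\qquad\text{and}\qquad\sum_{o\in O}q_o\,\mathbb EZ_o\ge\sqrt t\,F.\tag{4}$$

*The players in $B$.* If $y_j>0$, then $q_j>0$, and so $\Pr[Y_j<0]>1/4$. By Chebyshev's inequality, $\mathbb EY_j\le2\sqrt{\operatorname{Var}Y_j}$. If $y_j<0$, then $q_j<1$, so $\Pr[Y_j\ge0]>1/4$ and $\mathbb EY_j\ge-2\sqrt{\operatorname{Var}Y_j}$. In both cases,

$$y_j\,\mathbb EY_j\le2\sqrt{\operatorname{Var}Y_j}.$$

Each $x_o$ has variance at most $q_o$ and occurs in $t$ of the sums $Y_j$. Thus $\sum_j\operatorname{Var}Y_j\le tF$. By (4) and the Cauchy–Schwarz inequality,

$$\sqrt t\,F\le\sum_{o\in O}q_o\,\mathbb EZ_o=\sum_{o\in O}\sum_{j\in T_o}q_o\eta_{oj}y_j=\sum_{j\in B}y_j\,\mathbb EY_j\le2\sqrt{|B|\,tF}.$$

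So $F\le4|B|$, which contradicts (4). ∎

## References

Alon, N. (2000). Degrees and choice numbers. *Random Structures & Algorithms*, 16, 364–368.

Alon, N., & Spencer, J. H. (2016). *The Probabilistic Method* (4th ed.). Wiley.

Arieli, I., & Babichenko, Y. (2017). Simple approximate equilibria in games with many players. arXiv:1701.07956.

Babichenko, Y. (2013). Small support equilibria in large games. arXiv:1305.2432.

Babichenko, Y., Barman, S., & Peretz, R. (2017). Empirical distribution of equilibrium play and its testing application. *Mathematics of Operations Research*, 42. arXiv:1310.7654.

Beck, J., & Fiala, T. (1981). "Integer-making" theorems. *Discrete Applied Mathematics*, 3, 1–8.

Daskalakis, C., & Papadimitriou, C. H. (2008). Discretized multinomial distributions and Nash equilibria in anonymous games. In *FOCS*. arXiv:0808.2801.

Freund, R. M. (1986). Combinatorial theorems on the simplotope that generalize results on the simplex and cube. *Mathematics of Operations Research*, 11, 169–179.

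Grobler, M., Jiang, Y., Ossona de Mendez, P., Siebertz, S., & Vigny, A. (2021). Discrepancy and sparsity. Preprint.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13–30.

Kearns, M., Littman, M. L., & Singh, S. (2001). Graphical models for game theory. In *UAI*, 253–260.

Munkres, J. R. (1984). *Elements of Algebraic Topology*. Addison-Wesley.

Musin, O. R. (2014). Sperner type lemma for quadrangulations. arXiv:1406.5082.

Ortiz, L. E. (2014). On sparse discretization for graphical games. arXiv:1411.3320.

Ortiz, L. E., & Irfan, M. T. (2016). FPTAS for mixed-strategy Nash equilibria in tree graphical games and their generalizations. arXiv:1602.05237.

van den Heuvel, J., Ossona de Mendez, P., Quiroz, D., Rabinovich, R., & Siebertz, S. (2017). On the generalised colouring numbers of graphs that exclude a fixed minor. *European Journal of Combinatorics*, 66. arXiv:1602.09052.

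van der Laan, G., & Talman, A. J. J. (1982). On the computation of fixed points in the product space of unit simplices and an application to noncooperative N person games. *Mathematics of Operations Research*, 7, 1–13.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13, 768–774.
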